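# Lower Bounds for Predetermined and Greedy Label Schedules in Higher-Order Expansion Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal-dual algorithm SoSPD of Fix, Wang and Zabih approximates a weakly associative Markov Random Field (MRF) within a factor kr at convergence. Here k is the clique size and r is the ratio of the largest to the smallest nonzero cost of a clique. We ask what can be guaranteed after a number of expansion moves that depends on the number of labels L, but not on the number of variables.

For every ε > 0 there is a constant r such that, for all large L, **every** label sequence fixed in advance, of any finite length, has worst-case ratio at least $L^{1-\varepsilon}$ with cliques of size at most 6. This holds for exact moves, which SoSPD makes on these instances under a suitable admissible choice of submodular upper bounds. A single pass already gives krL, so no predetermined schedule improves much on its first pass.

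We also analyze the adaptive rule of SoSPD-Best-Fusion, which picks the label with the largest source capacity. On pairwise Potts models with seven labels, its ratio can stay arbitrarily large for exponentially many iterations. Both lower bounds are worst-case over the initial labeling.

## 1. Label schedules for higher-order MRFs

A higher-order MRF with labels $\{1,\dots,L\}$ and cliques of size at most $k$ has energy

$$f(x)=\sum_i f_i(x_i)+\sum_C f_C(x_C),\qquad f_i,f_C\ge 0. \tag{1}$$

It is *weakly associative* if each $f_C$ vanishes exactly on the constant labelings. Let $M_C$ and $m_C$ be the largest and smallest nonzero values of $f_C$, and put $r=\max_C M_C/m_C$. We write OPT for the minimum of (1).

An *α-expansion* of $x$ gives the label α to some set of variables and leaves the others unchanged. An expansion algorithm repeatedly chooses α and searches for a good α-expansion. The sequence of labels chosen is its *schedule*. A move is *exact* if it returns a best α-expansion.

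Fix, Wang and Zabih [4] prove that SoSPD, from any initial labeling, ends within a factor $kr$ of OPT.¹ They point out that a useful bound on the number of iterations is hard to obtain, although four passes through the labels sufficed in their experiments. They use two schedules, a fixed rotation and a greedy rule guided by the dual variables.

¹ In [4] the maximum and minimum are taken over all cliques together, but the proof works clique by clique. Our examples have rational weights, so splitting cliques into parallel copies makes them examples under that convention too, with more cliques.

### 1.1. Summary of the results

Our main result, Theorem 6, covers all predetermined schedules. The order may change from pass to pass, and labels may be repeated at will. For any such schedule we construct an MRF with $k\le6$ and $r$ depending only on ε, on which exact moves end with energy at least $L^{1-\varepsilon}\cdot\mathrm{OPT}$, provided $L$ is large. The best move is unique at every step, so tie-breaking plays no part.

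Two elementary upper bounds, given in Proposition 1, put this in context. One pass gives ratio $krL$, so the exponent cannot exceed 1. One pass followed by $L\ln(L/\varepsilon)$ *random* labels gives $(1+\varepsilon)kr$ in expectation. Thus this randomized guarantee cannot be derandomized by any universal label sequence, however long.

The instance in Theorem 6 depends on the schedule and grows with its length. Its size is also exponential in $L$, and the constants are large. We do not know whether a similar bound holds for Potts energies, or for every choice of submodular upper bounds.

Theorem 10 treats the greedy rule of [4]. It gives Potts instances with seven labels and $O(\log T)$ variables on which the ratio is as large as we like after $T$ iterations. This holds for every admissible choice of upper bounds.

Section 2 reviews earlier work. Section 3 treats predetermined schedules, and Section 4 the greedy rule.

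## 2. Related Work

### 2.1. Guarantees for expansion moves

Boykov, Veksler and Zabih [2] proved the factor $2r$ for pairwise metric energies, and Komodakis and Tziritas [7] extended it by a primal-dual analysis. Higher-order bounds appear in [3, 4]. These results, like the structural results of [8], describe the labeling at convergence. Gupta and Tardos [5] obtained a convergence rate for a related local search by choosing moves at random. Proposition 1(b) uses their argument.

For lower bounds, Mirzakhani and Vondrák [10] proved Unique Games hardness of $k-1-\varepsilon$ when $r=1$. Hardness results cannot exceed $kr$ here, whereas the cost of a predetermined schedule grows with $L$.

Choosing labels by local primal-dual gaps is due to Batra and Kohli [1], and Best-Fusion is the version used in [4].

### 2.2. Slow local search

Single-flip search for Max-Cut can take exponential time on graphs of degree four [11]. Michel and Scott [9] gave a short recursive construction, and our Lemma 7 is their construction with modified paths and weights. A long run does not by itself imply a poor ratio, since late improvements may be negligible. Our examples must also keep the large improvements out of reach.

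### 2.3. The SoSPD move

Write $x[S\leftarrow\alpha]$ for the expansion that relabels $S$. SoSPD replaces each function $S\mapsto f_C(x[S\leftarrow\alpha]_C)$ by a submodular upper bound $\tilde f_C$. Variables already labeled α are left out. We call the bound *admissible* if it meets the requirements of [4, §3.2]: it is exact at $\emptyset$ and at $C$, and it is at most $M_C$ on singletons. On a Potts edge, with cost $w\cdot\mathbf 1[x_i\ne x_j]$, these requirements force the bound to be exact.

By sum-of-submodular flow [6], SoSPD finds a set $S$ minimizing

$$F(S)=\sum_i f_i(x[S\leftarrow\alpha]_i)+\sum_C\tilde f_C(S\cap C). \tag{2}$$

The dual variables only reparameterize this function.

**Proposition 1.** *Let $f$ be weakly associative, and use exact moves or any admissible bounds.*

*(a) After one pass through the labels, the energy is at most $krL\cdot\mathrm{OPT}$.*

*(b) For $0<\varepsilon<1$, after $\lceil L\ln(L/\varepsilon)\rceil$ further steps with independent uniform labels, its expectation is at most $(1+\varepsilon)kr\cdot\mathrm{OPT}$.*

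*Proof.* For exact moves, let $\tilde f_C$ be the true cost. In both cases $\tilde f_C\le kM_C$, using submodularity in the second. Fix an optimum $x^*$. Let $O_\alpha$ be the set of variables it labels α, and let $U$ be its unary cost. Let $M$ be the sum of $M_C$ over the cliques on which it is not constant. Then $U+kM\le kr\cdot\mathrm{OPT}$.

(a) Say step $s$ expands label $s$. Put $R_s=O_1\cup\dots\cup O_s$, and let $H_s$ be the cost, after step $s$, of the terms contained in $R_s$. Compare the minimizer $S$ at step $s$ with $(S\setminus R_s)\cup O_s$. Terms disjoint from $R_s$ cancel, leaving

$$H_s\le H_{s-1}+\sum_{i\in O_s}f_i(s)+kM.$$

Hence $H_L\le U+kLM$.

(b) Let $F_\alpha$ denote (2) for the label α. Summing term by term gives

$$\sum_\alpha\bigl(F_\alpha(O_\alpha)-f(x)\bigr)\le U+kM-f(x).$$

So $f(x)-kr\cdot\mathrm{OPT}$ is, in expectation, at most $1-1/L$ times its previous value after a random step. Now apply (a). □

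## 3. The Lower Bound for Predetermined Schedules

We build an MRF whose energy stays constant while it moves between many subsystems, called *chains*. Each chain has labels that would release almost all of its energy. It passes its energy to other chains before one of these labels arrives.

The obstacle is that storage has an overhead. A clique that can hold energy $E$ costs at least $E/r$ unless it is constant. A chain therefore has *stages* of geometrically growing capacity, each able to absorb the overhead of the next. It empties by making its stages constant one at a time, largest first. Chains use random sets of labels for this purpose, so that on any schedule enough chains are available at every moment.

We may restrict a variable to a *list* of labels by a sufficiently large unary cost. All labelings considered respect the lists. A variable *moves* at step $s$ if it takes the scheduled label $a_s$. We first prescribe labelings $x^s$ that are best moves, and remove the ties in Section 3.4.

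### 3.1. Epochs and cells

Fix integers $W\ge1728$ and $h\ge1$, and put

$$\mu=\frac{2^{-h}}{108},\qquad n=\frac{2W^h}{\mu},\qquad m=108(h+1)n. \tag{3}$$

Assume $L\ge5\cdot10^5(8W)^h$, which implies $L\ge20m2^h$.

Let $a_1,\dots,a_T$ be the schedule. For now assume that consecutive labels differ. Extend the schedule to all integer times, keeping this property, so that every label occurs infinitely often in both directions.

Call step $s$ *fresh* if $a_s\ne a_{s-2}$. List the fresh steps in order as $s_i$. *Epoch* $i$ consists of the steps $s_i\le s<s_{i+1}$, numbered so that step 0 lies in epoch 0. Write

$$u_i=a_{s_i-2},\qquad v_i=a_{s_i-1},\qquad w_i=a_{s_i},\qquad \Lambda_i=\{v_i,w_i\}.$$

The labels $u_i,v_i,w_i$ are distinct. Epoch $i$ uses only labels from $\Lambda_i$, and $\Lambda_{i+1}\setminus\Lambda_i=\{w_{i+1}\}$.

A coloring χ of the labels by $\{0,1,\bot\}$ *fits* epoch $i$ if it maps $(v_i,w_i,w_{i+1})$ to $(1,\bot,0)$. A coloring ξ by $\{0,1\}$ fits if it maps $(u_i,v_i,w_i)$ to $(0,1,1)$. Uniformly random colorings fit with probabilities $1/27$ and $1/8$.

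A *cell* stores one unit of energy for one epoch. It is specified by χ, ξ and a set $Z$ of labels. It has four variables: a *port* $p$, a *follower* $t$, a *trigger* $B$ and a *latch* $A$. Only $B$ has a list, namely $Z\cup\{a:\chi(a)\ne\bot\}$. Identifying variables with their labels, we call $B$ *armed* if $\chi(B)=1$ and $B\notin Z$. Define

$$\varphi=\mathbf 1\bigl[\,t\ne p,\ \text{ or }\ B\text{ is armed and }(B\ne p\text{ or }\xi(A)=1)\,\bigr].$$

The cell is *idle* if $t=p$ and $B$ is not armed.

By default $p$ and $t$ move at every step, while $A$ and $B$ stay. If both colorings fit epoch $i$ and $\Lambda_i\cap Z=\emptyset$, an idle cell can *pulse* in that epoch by making three changes to the default:

- $A$ moves at steps $s_i-2$ and $s_i$.
- $B$ moves at steps $s_i-1$ and $s_{i+1}$.
- $t$ stays at step $s_{i+1}-1$.

**Lemma 2.** *In a pulse, $\varphi(x^s)=1$ exactly for the steps $s$ of epoch $i$, and the cell is idle after step $s_{i+1}$. Moreover, if $y$ is an $a_s$-expansion of $x^{s-1}$ with $y(p)=a_\sigma$, where $\sigma\in\{s-1,s\}$, then $\varphi(y)\ge\varphi(x^\sigma)$.*

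*Proof.* After step $s_i-1$ the trigger is armed, but $B=p=t$ and $\xi(A)=0$, so $\varphi=0$. Throughout the epoch it is armed and $\xi(A)=1$. Step $s_{i+1}$ disarms it and restores $t=p$.

The inequality needs proof only when σ lies in the epoch.

- If $s=s_i$, the trigger cannot take $w_i$. It stays armed and differs from $y(p)$.
- If $s_i<s<s_{i+1}$, every expansion leaves $B=v_i$ and $\xi(A)=1$.
- If $s=s_{i+1}$, then $y(p)=a_{s-1}$, whereas $y(t)\in\{a_{s-2},a_s\}$.

In each case $\varphi(y)=1$. □

### 3.2. Chains

The *type* of a chain consists of label sets $Z_1\subseteq\dots\subseteq Z_h$ and a coloring $\chi_0$ by $\{0,1,\bot\}$. Put $Z_0=\emptyset$. The type is *proper* if $Z_1\ne\emptyset$, at least two labels lie outside $Z_h$, and $\chi_0$ takes the value 0. For $j\ge1$, let $D_j(i)$ be the first epoch $i'\ge i$ with $\Lambda_{i'}\cap Z_j\ne\emptyset$. Put $D_0=\infty$.

The chain has stages $0,\dots,h$. In epoch $i$, stages $0,\dots,J(i)$ are *alive* and the rest are *dead*. Set $J(i)=0$ for $i<-m$. From then on $J$ changes only by the following *events*.

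- **Birth.** Stage $j=J(i-1)+1\le h$ is born in epoch $i$ if $\chi_0$ fits $i$, no event occurred in the previous $2n-1$ epochs, $D_j(i)\ge i+2n$, and $D_{j-1}(i)\ge D_j(i)+2n$.
- **Death.** A stage $j$ born in epoch $i$ dies in epoch $D_j(i)$.

An event takes effect at the first step of its epoch. Stages die in reverse order of birth, and events are at least $2n$ epochs apart. While stage $j$ is alive the scheduled labels avoid $Z_j$, and the label at its death lies in $Z_j$.

Put $J^-(i)=\min\{J(i'):i-2\le i'\le i+1\}$.

**Lemma 3.** *Fix a proper type. Suppose that, on the epochs meeting steps $0,\dots,T$, the numbers $e(i)$ satisfy*

$$W^{J(i)-1}\le e(i)\le W^{J^-(i)},\qquad |e(i+1)-e(i)|\le1. \tag{4}$$

*Then there are a weakly associative energy $E$ with $k=6$ and $r\le1732W+1$, a variable $p_0$, and labelings $x^0,\dots,x^T$ with these properties.*

*(a) For $s\ge1$, $x^s$ is an $a_s$-expansion of $x^{s-1}$. For $s$ in epoch $i$, $x^s(p_0)=a_s$ and $E(x^s)=e(i)$.*

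*(b) If $y$ is an $a_s$-expansion of $x^{s-1}$ with $y(p_0)=a_\sigma$, where $\sigma\in\{s-1,s\}$, then $E(y)\ge E(x^\sigma)$.*

*(c) Every label of $p_0$ extends to a labeling of energy at most $866.5$.*

*Proof.* **The instance.** Stage $j$ has a port $p_j$ and two *anchors*. For $j\ge1$ both anchors have list $Z_j$. For $j=0$ they are pinned to labels 1 and 2.

Every clique of the stage consists of $p_j$, the anchors and three other variables. It has a weight ω and a 0/1 function. Its cost is zero on constant labelings, and otherwise $\omega(\kappa+\text{the function})$, where $\kappa=1/(1732W)$. There are two kinds of clique.

*Cells.* Take levels $0=g_0<\dots<g_\nu=W^j$, to be chosen below. There is one cell for each $l\ge1$, each residue modulo 4, and each pair $(\chi,\xi)$ in which χ takes the value 0. It has port $p_j$, its own three other variables, set $Z_j$, function φ, and weight $216(g_l-g_{l-1})/6^L$.

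*The link.* If $j<h$, there is one more clique, of weight $2W^j$. It contains $p_{j+1}$, a new follower $t$, and a new trigger $B$ specified by $\chi_0$ and $Z_j$. Both new variables belong to stage $j$. Its function is 1 exactly when $p_{j+1}\ne p_j$ and at least one of the following holds:

$$p_{j+1}\notin Z_{j+1};\qquad B\text{ is armed and }B\ne p_j;\qquad t\ne p_j. \tag{5}$$

The total weight of stage $j$ is at most $866W^j$ and does not depend on the levels. Its *overhead* $\beta_j$ is κ times this weight, so $\beta_j\le W^{j-1}/2$.

Giving all variables of stages $1,\dots,h$ one label of $Z_1$ leaves cost at most $866(1+\kappa)$. This proves (c).

**The labelings.** In each epoch $i$ covered by (4), give stage $J^-(i)$ the *load*

$$e(i)-\sum_{l\le J(i)}\beta_l.$$

By (4) it lies in $[0,W^{J^-(i)}]$. All other loads are zero. Choose the levels of each stage to include all of its loads.

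Start well before epoch $-m$, with stages $1,\dots,h$ at one label of $Z_1$. In stage 0, start with triggers disarmed and with port and followers at the current label. Then proceed as follows.

- While a stage is alive, its port and followers move at every step, except as stated below.
- A cell of level $l$ pulses in epoch $i$ if $i$ has its residue, its colorings fit, and the load of its stage is at least $g_l$.
- If stage $j+1$ is born in epoch $i$, the trigger in the link of stage $j$ moves at steps $s_i-1$ and $s_{i+1}$.
- The follower in that link stays at the step just before stage $j+1$ dies.
- When stage $j$ dies, all variables of stages $j,\dots,h$ move.

No other variables move.

A pulse involves only epochs $i-2,\dots,i+1$. Its stage is alive throughout, and pulses of the same cell do not overlap. The cells pulsing in an epoch have total weight equal to the load. Dead stages are constant and cost nothing. In a live stage every clique is nonconstant and the link function is zero, so the stage costs its overhead plus its load. This proves (a).

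**Optimality.** Let $E_j$ be the cost of stages $j,\dots,h$. We first show that

$$|E_{j+1}(x^s)-E_{j+1}(x^{s-1})|\le2W^j. \tag{6}$$

Within an epoch nothing changes. If $J^-\ge j+1$ in two consecutive epochs, then $E_{j+1}=e-\sum_{l\le j}\beta_l$ in both, so it changes by at most 1. Otherwise (4) gives $0\le E_{j+1}\le e\le W^j+1$ in both.

Now fix an $a_s$-expansion $y$ of $x^{s-1}$. We show by downward induction on $j$ that, for $\sigma\in\{s-1,s\}$,

$$y(p_j)=x^\sigma(p_j)\quad\Longrightarrow\quad E_j(y)\ge E_j(x^\sigma).$$

This is trivial if stage $j$ is dead at time σ. Otherwise $y(p_j)=a_\sigma\notin Z_j$. The anchors make every clique of the stage nonconstant, so $y$ pays the overhead. By Lemma 2 it also pays at least the load.

We are done if $j=h$, or if stage $j+1$ is dead at time σ. If that stage is alive and $y(p_{j+1})=a_\sigma$, we are done by induction.

In the remaining case, let $\sigma'$ be the other of the two times. Since $p_{j+1}$ moves at step $s$, we have $y(p_{j+1})=x^{\sigma'}(p_{j+1})\ne y(p_j)$. One of the conditions (5) holds in $y$:

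- If stage $j+1$ is alive at both times, then $y(p_{j+1})\notin Z_{j+1}$.
- If it is born at step $s$, then $y(p_j)=a_s$. The trigger is armed and cannot take this label.
- If it dies at step $s$, then $y(p_j)=a_{s-1}$, whereas $y(t)\in\{a_{s-2},a_s\}$.

So the link costs an extra $2W^j$. By induction and (6),

$$2W^j+E_{j+1}(y)\ge2W^j+E_{j+1}(x^{\sigma'})\ge E_{j+1}(x^\sigma).$$

This completes the induction, and the case $j=0$ is (b). □

### 3.3. Balancing the chains

Choose a random type as follows. Each label enters $Z_h$ independently with probability $\pi=1/(8m)$. For $j=h,\dots,2$, each label of $Z_j$ enters $Z_{j-1}$ independently with probability $1/2$. A label thus lies in $Z_j$ with probability $\pi_j=\pi2^{j-h}$. The coloring $\chi_0$ is uniform and independent of the sets. For improper types put $J\equiv0$.

**Lemma 4.** *For each epoch $i\ge0$ we have $\Pr[J(i)\ge j]\le2^{1-j}$. With probability at least μ, stage $h$ is alive in all of the epochs $i-2n,\dots,i+2n$.*

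*Proof.* Take any fixed sequence of distinct labels, and pad it with infinitely many dummy labels sampled in the same way. Let $N_j$ be the position of its first member of $Z_j$. Revealing $N_h,N_{h-1},\dots$ in turn shows that $N_h$ and the gaps $N_{j-1}-N_j$ are independent. Such a gap is zero with probability $1/2$, and is otherwise geometric with parameter $\pi_{j-1}$.

Order the labels by first appearance in $\Lambda_i,\Lambda_{i+1},\dots$. If $J(i)\ge j$, then $N_j<\dots<N_1$. This proves the first claim.

For the second, let $X=\Lambda_{i-m}\cup\dots\cup\Lambda_{i+2n}$, so that $|X|\le2m$. Define the $N_j$ using the same order with $X$ removed. Consider three conditions.

1. *$X\cap Z_h=\emptyset$, and all gaps are at least $2n$.* This has probability at least $(1-2m\pi)\,2^{1-h}(1-2n\pi)\ge2^{-h}$.

2. *Position $N_1$ holds a real label.* Given condition 1, the mean of $N_1$ is at most $2nh+2^h/\pi\le9m2^h$. Since $L-|X|\ge18m2^h$, Markov's inequality gives conditional probability at least $1/2$.

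3. *$\chi_0$ fits at least $m/54=2n(h+1)$ of the epochs $i-m,\dots,i-1$.* The fraction that it fits has mean $1/27$ and is at most 1. So this has probability at least $1/54$, independently of conditions 1 and 2.

All three hold with probability at least μ, and then the type is proper. Each epoch introduces at most one new label. Therefore, throughout the epochs $i-m,\dots,i$, the values $D_j$ are constant and satisfy $D_h>i+2n$ and $D_{j-1}\ge D_j+2n$.

No stage dies in this window. While $J<h$, a fitting epoch produces a birth unless it falls within $2n-1$ epochs after an event. Hence $J=h$ by the $(2nh)$-th fitting epoch, which precedes $i-2n$. Stage $h$ then lives until $D_h>i+2n$. □

**Lemma 5.** *Put $E^*=\mu W^h/2=(W/2)^h/216$. There are profiles $e$ satisfying (4), one for each proper type, such that $\mathbb E[e(i)]=E^*$ for all $i\ge0$. Improper types count as zero.*

*Proof.* For a proper type, let $d(i)$ be the distance from $i$ to the nearest epoch with $J<h$. Define

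$$b(i)=\max_{i'}W^{J(i')-1}\Bigl(1-\frac{|i-i'|}{n}\Bigr)_+,\qquad \psi(i)=\min\Bigl\{1,\frac{(d(i)-2)_+}{n}\Bigr\}.$$

For improper types set $b=\psi=0$.

Events are at least $2n$ apart, so the values of $J$ at epochs at most $n+1$ apart differ by at most 1. For a proper type it follows that

$$W^{J(i)-1}\le b(i)\le W^{\min\{J^-(i),\,h-1\}}.$$

Also, $\psi(i)>0$ implies $J^-(i)=h$. From one epoch to the next, $b$ changes by at most $W^h/(2n)$, and ψ by at most $1/n$.

By Lemma 4, $\mathbb E[\psi(i)]\ge\mu$ and

$$\mathbb E[b(i)]\le\sum_{j<h}2^{1-j}W^j\le4(W/2)^{h-1}\le E^*,$$

where the last step uses $W\ge1728$. Now set

$$\theta(i)=\frac{E^*-\mathbb E[b(i)]}{\mathbb E[\psi(i)]}\in[0,W^h/2],\qquad e(i)=b(i)+\theta(i)\psi(i).$$

The mean of $e(i)$ is $E^*$, and the first condition in (4) holds. Between epochs, θ changes by at most

$$\frac{W^h}{2n\mu}+\frac{E^*}{n\mu^2}=\frac{W^h}{n\mu}.$$

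So $e$ changes by at most $W^h/n+W^h/(n\mu)\le1$, by (3). □

### 3.4. Tie-breaking and the approximation lower bound

**Theorem 6.** *Let $W\ge1728$ and $h\ge1$ be integers, and let $L\ge5\cdot10^5(8W)^h$. For every finite sequence of labels, there are a weakly associative MRF with $k\le6$ and $r\le20000W$ and an initial labeling with the following property. Along the sequence, every best expansion is unique, and exact moves end with energy at least*

$$\frac{(W/2)^h}{2\cdot10^5}\cdot\mathrm{OPT}.$$

*SoSPD makes the same moves under a suitable admissible choice of upper bounds.*

*In particular, for each $\varepsilon>0$ there is a constant $r$ for which the ratio is at least $L^{1-\varepsilon}$, for every schedule and all large $L$.*

*Proof.* First suppose that consecutive labels differ. Take one chain of each proper type, with the profile from Lemma 5. Scale it by the probability of its type, and identify all the ports $p_0$. By Lemma 3, every $x^s$ has energy $E^*$, and every $a_s$-expansion of $x^{s-1}$ has energy at least $E^*$.

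*Removing ties.* Add variables $z_1,\dots,z_T$, where $z_s$ has list $\{a_{s-1},a_s\}$ and starts at $a_{s-1}$. Say that $z_s$ has *fired* if its label is $a_s$, and regard $z_{T+1}$ as never fired. Let $G$ be the sum of the following terms:

- 1 for each of $z_1,\dots,z_T$ that has not fired;
- $T+1$ for each $s$ such that $z_{s+1}$ has fired and $z_s$ has not;
- 1 for each $s$ and each chain variable $v$ such that $z_s$ has fired, $z_{s+1}$ has not, and the label of $v$ is not $x^s(v)$.

Suppose that the chains are at $x^{s-1}$ and exactly $z_1,\dots,z_{s-1}$ have fired. Firing $z_s$ and moving to $x^s$ gives $G=T-s$. Since $z_{s+1}$ cannot fire at this step, every other expansion gives a larger value.

Realize each non-unary term of $G$ by a clique that also contains two anchors pinned to different labels. On nonconstant labelings its cost is its weight times one plus its indicator. This adds only a constant to $G$. Scale the result so that it never exceeds $1/2$, and add it to the chains.

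Each prescribed move is now the unique best one. The final energy is at least $E^*$, while $\mathrm{OPT}\le867$ by Lemma 3(c). The stated ratio follows from $216\cdot867<2\cdot10^5$.

If a label is repeated immediately, the second expansion offers a subset of the options of the first, and so changes nothing. We may therefore delete such repeats before the construction.

*Upper bounds for SoSPD.* Consider one step and one clique, with maximum cost $M$ and true move cost $F_C$. Split its variables not already labeled α into the set $P$ that moves and the set $Q$ that stays.

Choose a modular function ℓ, with values in $[-M,M]$, that agrees with $F_C$ on $\emptyset$, $P$ and $P\cup Q$. To do so, put the two increments on one element of $P$ and one element of $Q$, omitting an increment if its set is empty.

Take all arcs on $P\cup Q$ except those from $P$ to $Q$, and let $c(S)$ count the arcs leaving $S$. This function is submodular and vanishes exactly on the same three sets. So $\tilde f_C=\ell+2Mc$ is a submodular upper bound, exact on those sets and at most $11M$ on singletons.

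Finally, raise to $11M$ the cost of one labeling in which the anchors have two distinct labels outside their lists. No single expansion reaches it. The bound is now admissible, and $r\le11(1732W+1)\le20000W$. Since (2) dominates the energy and is exact at the unique best move, SoSPD makes that move.

For the last statement, fix $W$ with $4/\log_2(8W)<\varepsilon$ and take $h$ as large as allowed. The ratio is then at least $c_WL^{1-4/\log_2(8W)}$, for a constant $c_W>0$. □

## 4. The Best-Fusion Rule

Theorem 6 does not cover adaptive schedules, so we now turn to the one proposed in [4]. Given dual variables λ, the *height* of label $a$ at variable $i$ is $h_i(a)=f_i(a)+\sum_C\lambda_{C,i}(a)$. Best-Fusion expands the label α that maximizes the source capacity

$$\sum_i\bigl(h_i(x_i)-h_i(\alpha)\bigr)_+. \tag{7}$$

One can evaluate (7) with the stored duals, or after the PRE-EDIT-DUALS step for α, using the greedy vector of [4, §3.2]. Our example works for both readings. It keeps the rule busy with four labels while three useful labels are never tried.

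### 4.1. A variable that keeps moving

Consider a weighted digraph whose nodes are on or off. An arc is *bad* if its ends agree. A node is *forced* if its bad incoming arcs carry more than half of its incident weight. It is *stable* if all its bad arcs together carry less than half.

**Lemma 7** (after Michel and Scott [9])**.** *For each $N\ge1$ there is a 3-colorable digraph with $O(N)$ nodes, degree at most 4, integer weights $2^{O(N)}$ and one node frozen on, which admits a sequence of at least $3^N$ flips with the following properties. Before each flip, the node flipped is forced and every other unfrozen node is stable. Each flipped node after the first is an out-neighbor of the previous one. Flips alternately turn a node off and on, starting with off.*

*Proof.* Level 0 is an arc $0\to1$ of weight 4. Put $A_0=5$. For $1\le j\le N$, write $A=A_{j-1}$ and put $A_j=3A+10$. Level $j$ is a path $0\to1\to\dots\to9$ with weights

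$$3A+9,\ \ 2A+8,\ \ 2A+8,\ \ 2A+7,\ \ A+6,\ \ A+6,\ \ A+5,\ \ 4,\ \ 4.$$

Its nodes 1, 4, 7 send arcs of weight $A$ to node 0 of level $j-1$. Its nodes 2, 5, 8 receive arcs of weight 1 from the last node of level $j-1$. Position modulo 3 is a proper coloring.

The weights give three rules.

- An unfrozen node 0 is forced if two incoming arcs are bad, and stable if only one is.
- Nodes 2, 5, 8 are forced if both incoming arcs are bad, and stable if at most one incident arc is bad.
- Any other node is forced if its incoming arc is bad, and stable otherwise.

Suppose that in levels $0,\dots,j$ all even nodes have one value and all odd nodes have the other. We claim that flipping node 0 of level $j$ starts the sequence

$$R_j=0,1,R_{j-1},2,3,4,R_{j-1},5,6,7,R_{j-1},8,9,\qquad R_0=0,1,$$

which complements those levels. Nodes 1, 4, 7 are never unanimous, and each of their flips reverses their majority. This forces node 0 of the level below. The next path node then has exactly one bad arc, until the last flip of $R_{j-1}$ makes its other incoming arc bad. The three rules show, by induction on $j$, that all other nodes are stable meanwhile.

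Start with even nodes off and odd nodes on, and freeze node 0 of level $N$ on. Each flip makes the arc to the next flipped node bad, so the directions alternate. □

In the rest of this subsection, labels $1,2,3,4$ are read modulo 4, and step $s$ expands label $s$.

**Lemma 8.** *There is a Potts model on four labels, with $O(N)$ variables, that performs two flips of Lemma 7 in each pass. Every best expansion is unique, and at most 10 variables change in a pass. In each pass, some variable changes from one of the labels 2, 3, 4 to another.*

*Proof.* Use 2, 3, 4 as the colors. A node $v$ has list $\{1,\mathrm{col}(v)\}$, where 1 means off. Being on costs $c_v$, half of its incident weight. The frozen node is pinned.

Each arc $u\to v$ gets a *pointer* with list $\{\mathrm{col}(u),\mathrm{col}(v)\}$. It is joined to both ends by Potts edges with the weight of the arc, and it pays $1/10$ for pointing at $v$. A pointer saves the weight of its arc exactly when it points at a node that is on. Its best, or *canonical*, position is therefore $v$ if $v$ is on and $u$ is off, and $u$ otherwise.

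Suppose that a pass starts with canonical pointers, and that the next two flips turn $p$ off and $q$ on.

At label 1 the nodes decide independently. Turning $v$ off saves $c_v$, and loses the weight of all its arcs except the bad incoming ones. This is a strict gain for $p$ and a strict loss for stable nodes.

At a color, the problem splits into stars, each consisting of a node of that color and its pointers. Turning $v$ on costs $c_v$. Up to an error of $4/10$, it saves the weight of those of its arcs whose pointers do not point at an on node. For $v\ne p$ these are exactly its bad arcs. For $v=p$ their weight is below $c_p$, by the previous paragraph. All margins are at least $1/2$, so exactly $q$ turns on.

Pointers have strict preferences, and they are canonical again at the end of the pass. Only $p$, $q$ and their pointers change. The pointer of the arc $p\to q$ changes from $\mathrm{col}(p)$ to $\mathrm{col}(q)$. □

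**Lemma 9.** *For each $T\ge2$ there are a Potts model with four labels, $O(\log T)$ variables and $O(\log T)$-bit costs, an initial labeling, and a variable $u$, such that at each step $s\le T$ the best expansion is unique and gives $u$ the label $s$.*

*Proof.* Take six disjoint copies of Lemma 8, one for each permutation of the colors, with $N=O(\log T)$ large enough. Let $P_s$ be the number of variables with label $s$ after step $s$. Let $Q_s$ be the number that change from label $s-1$ to label $s$ at step $s$. Then $Q_s\ge1$ whenever $s\equiv3\pmod 4$.

At the end of every pass the number of off nodes is the same, and the three colors are equally frequent. At most 60 variables change in a pass. Hence $|P_s-P_{s'}|\le120$ whenever $s\equiv s'\pmod 4$.

Now take 484 copies of this system, numbered $j=0,\dots,483$. Advance copy $j$ by $j$ steps, and subtract $j$ from its labels. After step $s$, the variables labeled $s$ outnumber those labeled $s-1$ by

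$$\sum_{j=0}^{483}\bigl(P_{s+j}-P_{s+j-1}+Q_{s+j}\bigr)\ge-120+121=1.$$

Add a variable $u$ with zero unary costs and initial label 4. Join it to all the others by equal Potts edges of total weight below $1/10$. All other costs are multiples of $1/10$, so their unique best moves are unaffected. At each step, $u$ strictly prefers to move. □

### 4.2. Starving the useful labels

**Theorem 10.** *For all $T,K\ge2$ there are a pairwise Potts model with seven labels, $O(\log T)$ variables and $O(\log(TK))$-bit costs, and an initial labeling, on which SoSPD-Best-Fusion has energy at least $K\cdot\mathrm{OPT}>0$ after $T$ iterations. This holds for either reading of (7).*

*Proof.* Assign to each of the six unordered pairs from $\{1,2,3,4\}$ an *exit label* in $\{5,6,7\}$, using each exit label twice.

For each ordered pair $(a,b)$ of distinct labels in $\{1,2,3,4\}$, create a *couple* of variables $p,q$, in this order, joined by a Potts edge of weight 2. Set

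$$f_p(a)=f_q(b)=0,\qquad f_p(b)=f_q(a)=1.$$

For both variables the exit label of $\{a,b\}$ costs 0, and the remaining labels cost 10. Start both at $\max(a,b)$. The twelve couples have total energy 12 and optimum 0.

Add the model of Lemma 9, scaled down, with labels 5, 6, 7 excluded by lists. Join $u$ to all 24 variables of the couples by edges whose total weight is below the uniqueness margin of the scaled model. Call these added terms *light*. Scale them so that their total cost on any labeling that respects the lists, and also their total edge weight, is below $\min\{1/100,\,12/K\}$. Then $0<\mathrm{OPT}\le12/K$.

Suppose that the labels have so far been chosen in the order $1,2,3,4,1,\dots$. When the other label of a couple is expanded, moving both variables ties with staying, and splitting the couple costs at least 1 more. The light edges break the tie toward moving. So each couple holds the more recently expanded of its two labels. It remains to show that (7) selects the least recently expanded of $1,2,3,4$.

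On a Potts edge of weight $w$, all duals lie in $[-w,w]$. Indeed, initialization and POST-EDIT-DUALS put the duals of current labels in $[0,w/2]$. When α is processed, the constraints $g_C\ge0$ and $g_C(C)=0$ of [4, §3] make its two duals sum to zero, with each at most $w$. Hence the light terms change (7) by less than $1/2$, and we may ignore them. Labels of cost 10 receive no capacity from a couple, and neither does its current label.

Consider the two couples for $\{a,b\}$, both currently at $a$.

- *Stored duals.* On their edges the duals of $a$ and $b$ are zero, because POST-EDIT-DUALS resets them whenever the label is adopted. The duals of the exit label have never changed. The two couples give capacity 2 to $b$ and 2 to the exit label.
- *Pre-edited duals.* The duals of the proposed label become 2 at $p$ and $-2$ at $q$. The two couples give $3+1=4$ to $b$ and $3+2=5$ to the exit label.

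Summing over the pairs gives the following capacities.

| Reading of (7) | Least recent of 1–4 | Others among 1–4 | Each of 5–7 |
|---|---|---|---|
| Stored duals | 6 | at most 4 | 4 |
| Pre-edited duals | 12 | at most 8 | 10 |

By induction the rule cycles through $1,2,3,4$ for $T$ iterations. Some source capacity is always positive, so the algorithm does not stop. No exit label is ever tried, and the energy remains at least 12. □
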